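# A SQUARE ROOT LAW FOR THE LONG-RUN SPEED OF NONLINEAR MULTIPLIER METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luque (1986) bounded the speed of the exact method of multipliers, for convex programs and radial penalties, in terms of two growth exponents $s$ and $t$. When $st=1$ his linear factor is $(1+\lambda^2)^{-1/2}$, where $\lambda$ is a normalized penalty parameter. We prove that the distance to the multiplier set is then $O(\rho^k)$, where
$$\lambda^2\rho^2(1+\rho^{s+1})=(1-\rho^2)(1-\rho^{s+1}),$$
and we construct programs that limit any further improvement valid in all dimensions. If the growth estimate on the dual function is imposed only along the iterates, $\rho$ is optimal for all $s$ and $\lambda$. Under Luque's full hypothesis it is optimal up to a factor in $\lambda$ which is less than 2, and which tends to 1 as $\lambda$ or $s$ tends to $0$ or $\infty$. In particular, the worst root factor is $1-(1+o(1))\lambda/\sqrt{1+s}$ as $\lambda\to0$, and it tends to Luque's factor as $s\to\infty$. For the quadratic penalty and small $\lambda$, a slowdown of $1.4$, out of a possible $\sqrt2$, already occurs with two linear constraints and a strongly convex objective with Lipschitz gradient. When $st<1$ we find the best constant, in logarithmic mean, in the sublinear rate. It corresponds to a slowdown of $\sqrt{1+1/t}$ relative to the one-dimensional model.

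**Key words.** Convex program, multiplier method, nonlinear proximal point algorithm, error bound, root convergence factor, lower bound.

**1. Introduction.** We ask how far the known estimates of the speed of nonquadratic multiplier methods can be improved. Consider the program

(P) minimize $f_0(x)$, subject to $f_i(x)\le0$ $(i=1,\dots,m)$,

with convex $f_0,\dots,f_m:\mathbb R^n\to\mathbb R$, and its dual

(D) maximize $g(y)=\inf_x\{f_0(x)+(y,f(x))\}$, subject to $y\in\mathbb R^m_+$.

Let $\bar Y\neq\emptyset$ be the solution set of (D), and let $d_k$ be the distance from the $k$-th dual iterate to $\bar Y$.

Rockafellar (1976a,b) analyzed the quadratic method of multipliers as a proximal point algorithm for (D), and Luque (1984) extended his rate estimate to nonunique solutions. Kort and Bertsekas (1976) studied nonquadratic penalties. Luque (1986) treated radial penalties $\Phi$ under two local estimates: $d(y,\bar Y)\le a|y^*|^t$ for $y^*\in\partial g(y)$, and $|\nabla\Phi^*(y)|\le b|y|^s$. Let $c$ be a lower bound for the penalty parameters, and put
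$$\lambda=(c/b)^{1/s}a^{-1/(st)}.\tag{1.1}$$
His theorem 4.2 gives convergence of order $st$ when $st>1$, and the linear factor $(1+\lambda^2)^{-1/2}$ when $st=1$. His theorem 4.4 gives conditions for sublinear convergence when $st<1$. The order $st$ is attained with one constraint, so we consider $st\le1$.

For $st=1$ and small $\lambda$, earlier work suggests three different speeds.

- Luque's factor is about $1-\lambda^2/2$. For $s=1$ it is attained by a monotone rotation (Tao and Yuan 2018, Gu and Yang 2019), but a rotation is not a subdifferential.
- The usual argument through function values (see Bolte et al. 2017, Liao et al. 2023) gives the root factor $(1+\lambda)^{-1/(1+s)}$, which is about $1-\lambda/(1+s)$.
- A power function of one variable gives $1/(1+\lambda)$, which is about $1-\lambda$. For the quadratic penalty this is also the classical bound obtained by linearization on regular twice differentiable problems (Bertsekas 1982, ch. 2).

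For recent analyses of power penalties see Laude and Patrinos (2023), Oikonomidis et al. (2023), and Lee and Park (2026). To our knowledge the worst long-run speed under Luque's hypotheses had not been found, even for the quadratic penalty and to first order in $\lambda$. We show that it is none of the three: it is asymptotically $1-\lambda/\sqrt{1+s}$.

Section 2 describes the method and derives an inequality that links the length of a step to the decrease of both the distance and the dual gap.

Section 3 obtains upper bounds from this inequality. For $st=1$ the bound concerns the root factor $\limsup d_k^{1/k}$, not the individual quotients $d_{k+1}/d_k$. For $st<1$ it concerns a logarithmic mean.

Section 4 contains the examples. Their dual iterates spiral towards a unique multiplier, and in general the number of constraints grows as the upper bound is approached. For $st<1$ they match the upper bound for all values of the parameters. For $st=1$ they match it for all parameters when the estimate on $\partial g$ is imposed along the iterates. Under the full estimate they match it as $\lambda$ or $s$ tends to $0$ or $\infty$. The exact worst factor for fixed $s$ and $\lambda$ under the full estimate is left open, and theorem 4.4 bounds the remaining gap.

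**2. The method of multipliers.** We work in the setting of Luque (1986). Let $\Phi=\phi\circ|\cdot|$, where $|\cdot|$ is the euclidean norm. The convex function $\phi$ and its conjugate $\phi^*$ are finite, differentiable and nonnegative, and vanish only at $0$. The Augmented Lagrangian is
$$L_c(x,y)=\max_{w\ge0}\{f_0(x)+(w,f(x))-c^{-1}\Phi^*(w-y)\}.$$
Given $y^k$ and $c_k\ge c>0$, one finds an exact minimizer $x^k$ of $L_{c_k}(\cdot,y^k)$, which is assumed to exist. The corresponding maximizer $w$ is $y^{k+1}$. We call $\{y^k\}$ a *run*.

(The componentwise formula for $w$ printed in Luque (1986) can fail for nonquadratic $\Phi$ when a constraint $w_i\ge0$ binds. We do not use it, and no such constraint binds along the runs in our examples.)

Let $\bar g$ be the optimal value of (D). Put $h=\bar g-g$ on $\mathbb R^m_+$ and $h=\infty$ elsewhere. By Luque (1986, ths. 2.3, 3.1), $y^k$ is the unique point satisfying
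$$v^k:=c_{k-1}^{-1}\nabla\Phi^*(y^{k-1}-y^k)\in\partial h(y^k).\tag{2.1}$$
We write
$$d_k=d(y^k,\bar Y),\qquad h_k=h(y^k),\qquad \delta_k=|y^{k-1}-y^k|.$$
A run that reaches $\bar Y$ stays there. Our upper bounds are then trivial, so in their proofs we assume $d_k>0$ for all $k$.

Let $a,b,s,t>0$, let $q=1/t$, and define $\lambda$ by (1.1). The hypotheses of Luque's theorem 4.2 are:

(H1) $d(y,\bar Y)\le a|v|^t$ whenever $v\in\partial h(y)$ and $|v|$ is sufficiently small.

(H2) $|\nabla\Phi^*(y)|\le b|y|^s$ whenever $|y|$ is sufficiently small.

His rate estimate needs (H1) only along the run, that is, in the form

(H1′) $d_k\le a|v^k|^t$ for all large $k$.

**Theorem 2.1.** *For $k\ge2$,*
$$|v^k|\delta_k\le h_{k-1}-h_k,\qquad h_k\le|v^k|d_k,\tag{2.2}$$
$$\delta_k^2\le(d_{k-1}^2-d_k^2)\,\frac{h_{k-1}-h_k}{h_{k-1}+h_k}.\tag{2.3}$$
*The sequences $\delta_k$, $v^k$ and $h_k$ tend to zero, so (H1) implies (H1′). Under (H1′) and (H2), $d_k\to0$ and*
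$$\delta_k\ge\lambda d_k^{1/(st)}\quad\text{for all large }k.\tag{2.4}$$

*Proof.* Since $y^k\notin\bar Y$, we have $v^k\ne0$. Since $\Phi^*$ is radial, $y^{k-1}-y^k=\delta_kv^k/|v^k|$. Both parts of (2.2) now follow from the subgradient inequality at $y^k$.

Let $p$ be the projection of $y^{k-1}$ on $\bar Y$. Then $(v^k,y^k-p)\ge h_k$, and so
$$d_{k-1}^2=|y^k-p|^2+\delta_k^2+\frac{2\delta_k}{|v^k|}(v^k,y^k-p)\ge d_k^2+\delta_k^2\Big(1+\frac{2h_k}{|v^k|\delta_k}\Big).$$
Inserting the first part of (2.2) gives (2.3).

It follows that $d_k$ decreases and $\sum\delta_k^2<\infty$. Hence $v^k\to0$ by (2.1), and $h_k\to0$ by (2.2). Finally, (H1′) and (H2) give $(d_k/a)^q\le|v^k|\le b\delta_k^s/c$ for large $k$, which proves the last assertions. QED

The separate estimates for distances and for values are standard (cf. Güler 1991). Their combination (2.3) shows that a step of given length cannot make little progress in both. With
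$$u_k=\log(d_{k-1}/d_k),\qquad w_k=\tfrac12\log(h_{k-1}/h_k),$$
it reads
$$(\delta_k/d_k)^2\le(e^{2u_k}-1)\tanh w_k.\tag{2.5}$$

**3. Upper bounds on the error.** For $0<r<1$ let
$$\Lambda_s(r)=\Big[\frac{1-r^2}{r^2}\cdot\frac{1-r^{s+1}}{1+r^{s+1}}\Big]^{1/2}.$$
This function is continuous and decreases strictly from $\infty$ to $0$.

**Theorem 3.1.** *Let $st=1$, assume (H1′) and (H2), and define $\rho$ by $\Lambda_s(\rho)=\lambda$. Then*
$$d_k=O(\rho^k),\qquad \bar g-g(y^k)=O(\rho^{(s+1)k}).$$

*Proof.* Choose $K\ge2$ beyond which the estimates of theorem 2.1 hold. By (2.4) and (2.5), for $k>K$,
$$u_k\ge\psi(w_k),\qquad\text{where }\psi(w)=\tfrac12\log(1+\lambda^2\coth w).$$
The function $\psi$ is decreasing on $(0,\infty)$. It is convex, because
$$1+\lambda^2\coth w=1+\lambda^2+2\lambda^2\sum_{j\ge1}e^{-2jw}$$
is a sum of logarithmically convex functions. Put $w^*=\frac{s+1}2\log(1/\rho)$. The definition of $\rho$ says that $\psi(w^*)=\log(1/\rho)$.

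Fix $N\ge1$, and let $\bar w$ be the mean of $w_{K+1},\dots,w_{K+N}$. If $\bar w\le w^*$, Jensen's inequality gives
$$\log(d_K/d_{K+N})\ge N\psi(\bar w)\ge N\log(1/\rho).$$
If $\bar w>w^*$, then (2.2), (H1′) and (2.4) give
$$\rho^{(s+1)N}h_K\ge h_{K+N}\ge|v^{K+N+1}|\,\delta_{K+N+1}\ge\lambda a^{-s}d_{K+N+1}^{\,s+1}.$$
In both cases $d_{K+N+1}$ is at most $\rho^N$ times a constant independent of $N$.

For the values, $\delta_k\le d_{k-1}$ gives $h_k\le|v^k|d_k\le(b/c)d_{k-1}^{s+1}$ for large $k$. QED

The factor $\rho$ is strictly smaller than both upper bounds quoted in the introduction. Indeed, $\Lambda_s(r)^2<r^{-2}-1$ gives $\rho<(1+\lambda^2)^{-1/2}$. Replacing $r^{-2}-1$ by $r^{-2(s+1)}-1$ in the definition of $\Lambda_s$ shows that $\Lambda_s(r)<r^{-(s+1)}-1$, whence $\rho<(1+\lambda)^{-1/(1+s)}$. The latter factor is the one that results from the inequality $h_{k-1}\ge(1+\lambda)h_k$, a consequence of (2.2) and (2.4).

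For $st<1$ put $\alpha=st/(1-st)$. The natural order of $d_k$ is then $k^{-\alpha}$; for the quadratic penalty see, e.g., Jia et al. (2026, remark 8.8). Our concern is the constant.

**Theorem 3.2.** *Let $st<1$, and assume (H1) and (H2). Then*
$$\liminf_{k\to\infty}k\,d_k^{1/\alpha}\ \le\ \limsup_{N\to\infty}\frac1{\log N}\sum_{k=1}^Nd_k^{1/\alpha}\ \le\ \frac\alpha\lambda\sqrt{1+1/t}.$$

*Proof.* The first inequality follows by comparison with the harmonic series.

We recall why (H1) bounds $h$ from below. Let $y'$ minimize $h+|\cdot-y^k|^{q+1}/(q+1)$, and put $\ell=|y^k-y'|$. Then $h$ has a subgradient of norm $\ell^q$ at $y'$, directed along $y^k-y'$. Hence $h_k\ge\ell^{q+1}$. For large $k$ this subgradient is small, and (H1) gives $d_k\le(1+a)\ell$. Thus
$$h_k\ge\big(d_k/(1+a)\big)^{q+1}.\tag{3.1}$$

Put $\lambda_k=\lambda d_k^{1/\alpha}$, which tends to zero. By (2.4) and (2.5), $\lambda_k^2\le2u_ke^{2u_k}w_k$ for large $k$. Fix $\varepsilon>0$. For large $k$ we have
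$$u_k+\frac{2w_k}{1+q}\ge\frac{2e^{-\varepsilon}\lambda_k}{\sqrt{1+q}}.\tag{3.2}$$
If $u_k\ge\varepsilon$, this holds because $\lambda_k\to0$. If $u_k<\varepsilon$, it follows from the inequality of arithmetic and geometric means.

The left sides of (3.2) telescope. By (3.1), their sum up to $N$ is at most $2\log(1/d_N)+O(1)$. Put $S_N=\sum_{k=1}^Nd_k^{1/\alpha}$ and $B=e^\varepsilon\alpha\sqrt{1+q}/\lambda$. We obtain
$$S_N\le B\log\frac1{S_N-S_{N-1}}+O(1).$$
Therefore
$$e^{S_N/B}-e^{S_{N-1}/B}\le B^{-1}e^{S_N/B}(S_N-S_{N-1})=O(1),$$
so that $S_N\le B\log N+O(1)$. Now let $\varepsilon\to0$. QED

**4. Programs with slow convergence.** All examples use $c_k=c$ and $\Phi^*(y)=b|y|^{s+1}/(s+1)$, so (H2) holds with equality. They have $n=m$ and the form

(Q) minimize $F(x)+(\bar y,x)$, subject to $-x_i\le0$ $(i=1,\dots,m)$,

where $\bar y=(2,\dots,2)$ and $F:\mathbb R^m\to\mathbb R$ is convex with $F\ge0=F(0)$.

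Such a program is strictly feasible and has the unique solution $0$. Taking $w=\bar y-x/|x|$ in the definition of $L_c$ shows that $L_c(\cdot,y)$ is coercive, so the method is well defined. On $\mathbb R^m_+$ we have $h(y)=F^*(y-\bar y)$. Thus, at interior points of the orthant, $v\in\partial h(y)$ if and only if $y-\bar y\in\partial F(v)$.

We use two consequences of this. First, suppose that
$$|p|\le a|x|^t\quad\text{whenever }p\in\partial F(x).\tag{4.1}$$
Then $\bar Y=\{\bar y\}$ and (H1) holds. Indeed, $\partial F(0)=\{0\}$ gives uniqueness. So $h$ has a positive lower bound on the unit sphere about $\bar y$. By convexity, all subgradients outside that sphere have norm at least this bound, and inside it (4.1) applies.

Second, let $|z_k|\le1$ for $k\ge0$, and suppose that
$$z_k\in\partial F(v_k),\qquad\text{where }v_k=c^{-1}\nabla\Phi^*(z_{k-1}-z_k),\quad k\ge1.\tag{4.2}$$
Then $y^k=\bar y+z_k$ is a run, by (2.1).

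The *one-dimensional model* is $F(x)=a|x|^{1+t}/(1+t)$ with $m=1$ and $z_0=1$. It satisfies (4.1), and $d_{k-1}-d_k=\lambda d_k^{1/(st)}$. Hence $d_k=(1+\lambda)^{-k}$ if $st=1$, and $k\,d_k^{1/\alpha}\to\alpha/\lambda$ if $st<1$.

Slower examples will be built from prescribed iterates. Interpolation by a maximum of affine functions is classical (Rockafellar 1970 §24, Taylor et al. 2017), and spiralling gradient orbits of convex functions appear in Daniilidis et al. (2010). The additional difficulty here is that (H1) must hold with a prescribed constant also at points the run never visits.

**Lemma 4.1.** *Let $z_k\in\mathbb R^m$ satisfy $1\ge|z_0|>|z_1|>\cdots$ and $z_k\to0$. Write $z_{k-1}-z_k=\delta_k\xi_k$ with $\delta_k>0$ and $|\xi_k|=1$, and assume $\sum\delta_k<\infty$. Let $M>0$ and $\gamma_k=b\delta_k^s/(cM)$. Suppose that for all $l>k\ge1$,*
$$\gamma_k\le|z_{k-1}|^q,\qquad\sum_{j=k+1}^l\delta_j\big[\gamma_k(\xi_k,\xi_j)-|z_{j-1}|^q\big]\ge0.\tag{4.3}$$
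*Then some program (Q) satisfies (4.2), and satisfies (4.1) with $M^{-t}$ in place of $a$.*

*Proof.* We have $v_k=M\gamma_k\xi_k$. Put $H_k=M\sum_{j>k}|z_{j-1}|^q\delta_j$. We claim that
$$H_l\ge H_k+(v_k,z_l-z_k)\qquad(l\ge0,\ k\ge1),\tag{4.4}$$
$$H_k-H_{k+1}\ge M|z_k|^q\,|z_k-z_{k+1}|\qquad(k\ge0).\tag{4.5}$$
Equality holds in (4.5). For $l>k$, the slack in (4.4) is $M$ times the sum in (4.3). For $l<k$,
$$(v_k,z_l-z_k)\le M\gamma_k\sum_{j=l+1}^k\delta_j\le H_l-H_k,$$
because $\gamma_k\le|z_{j-1}|^q$ for $j\le k$. This proves the claim.

Set $z_\infty=0$ and $H_\infty=0$, and define
$$F(x)=\max_{0\le k\le\infty}\{(z_k,x)-H_k\}.$$
Then $F$ is finite and convex, and $F\ge0=F(0)$. The pairs $(z_k,H_k)$ form a compact set. Hence $\partial F(x)$ is the convex hull of those $z_k$ at which the maximum is attained (Hiriart-Urruty and Lemaréchal 1993, §VI.4.4).

By (4.4), the index $k$ attains the maximum at $x=v_k$. This gives (4.2).

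Now let $x$ be arbitrary, and let a finite index $k$ attain the maximum at $x$. Comparison with the index $k+1$, together with (4.5), gives
$$(z_k-z_{k+1},x)\ge H_k-H_{k+1}\ge M|z_k|^q\,|z_k-z_{k+1}|.$$
So $|z_k|\le M^{-t}|x|^t$. The same bound holds for $z_\infty$, and it passes to convex combinations. QED

We first apply this to geometrically decreasing sequences.

**Lemma 4.2.** *Let $st=1$, $0<r<1$, $\beta=r^s$ and $0<G\le1/\beta$. Let $\xi_0,\xi_1,\dots$ be unit vectors in $\mathbb R^m$ such that $C_j=(\xi_k,\xi_{k+j})$ does not depend on $k$, and*
$$\inf_{l\ge1}\ \sum_{j=1}^lr^j(GC_j-\beta^{j-1})>0.\tag{4.6}$$
*Put $A=|\sum_{j\ge1}r^j\xi_j|$, and let $a'>a\lambda AG^t$. Then some program (Q) satisfies (H1) with the constant $a'$ and has a run with*
$$d_k=r^k=a\lambda A\,|v^k|^t\qquad(k\ge1).$$
*If $s=1$, its objective can be taken strongly convex with Lipschitz gradient.*

*Proof.* The vector $\sum_{j>k}r^j\xi_j$ has norm $Ar^k$. Consecutive vectors of this form differ, so $A>0$. Put
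$$z_k=A^{-1}\sum_{j>k}r^j\xi_j,\qquad M=\frac b{cGA^s}.$$
Then $|z_k|=r^k$, $\delta_k=r^k/A$, and $\gamma_k=G\beta^k\le\beta^{k-1}=|z_{k-1}|^q$. The sum in (4.3) equals
$$A^{-1}(r\beta)^k\sum_{j=1}^{l-k}r^j(GC_j-\beta^{j-1}).$$
So lemma 4.1 applies, with $M^{-t}=a\lambda AG^t<a'$. Also $a\lambda|v^k|^t=\delta_k=r^k/A$. This proves the first assertion.

Let $s=1$, so that $H_k=H_0r^{2k}$. By (4.6), the slack in (4.4) for $l>k$ is at least $\sigma r^{2k}$, for some $\sigma>0$. Replace $H_k$ by $H_k'=(1+\theta)H_k$, where $\theta=\sigma/(2H_0)$. The slack in (4.4) is now at least $\sigma r^{2k}/2$ for $l>k$, and at least $\theta H_0(1-r^2)r^{2l}$ for $l<k$. The slack in (4.5) is $\theta H_0(1-r^2)r^{2k}$.

With $v_k=MGr^k\xi_k$ for $k\ge0$, put
$$z_k'=z_k-\varepsilon v_k,\qquad v_k'=v_k-\varepsilon z_k'.$$
This changes (4.4) by $O(\varepsilon r^{2\min(k,l)})$ and (4.5) by $O(\varepsilon r^{2k})$, uniformly in $k$ and $l$. For small $\varepsilon>0$ the primed data therefore satisfy (4.4) and (4.5), and $z'_k\ne z'_{k+1}$. The construction of lemma 4.1 gives a convex $F_1\ge0=F_1(0)$ such that $z_k'\in\partial F_1(v_k')$ for $k\ge1$, and $|p|\le|w|/M$ whenever $p\in\partial F_1(w)$. Define
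$$F(x)=\min_w\Big\{F_1(w)+\frac{|x-w|^2}{2\varepsilon}\Big\}+\frac\varepsilon2|x|^2.$$
This function is strongly convex with Lipschitz gradient, and $F\ge0=F(0)$.

Each $x$ can be written as $w+\varepsilon p$ with $p\in\partial F_1(w)$, and then $\nabla F(x)=p+\varepsilon x$. Taking $x=v_k=v_k'+\varepsilon z_k'$ gives $\nabla F(v_k)=z_k$, which is (4.2). Since $(p,w)\ge0$, we have $|w|\le|x|$. Hence $|\nabla F(x)|\le(M^{-1}+\varepsilon)|x|\le a'|x|$ for small $\varepsilon$. QED

The next theorem chooses the directions so that the sums in (4.6) nearly vanish. Define
$$\kappa(s,r)=\max\Big\{r,\ \ (s+2)^{-1/s}\sqrt{\frac{s+2}{s+4}},\ \ \sqrt{\frac{1-r}{1+r}},\ \ \frac1{\sqrt{1+s}}\Big\}.$$
The first and third entries show that $\kappa>1/2$. The four entries tend to $1$ as $r\to1$, $s\to\infty$, $r\to0$ and $s\to0$, respectively.

**Theorem 4.3.** *Let $st=1$, $a,b,c>0$ and $0<r<1$.*

*(a) If $\lambda<\Lambda_s(r)$, then for some $m$ there is a program (Q) having a run that satisfies (H1′) and $d_k=r^k$. This program satisfies (H1) with $a/r$ in place of $a$.*

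*(b) If $\lambda<\kappa(s,r)\Lambda_s(r)$, the program can be chosen to satisfy (H1) itself.*

*If $s=1$, the objective can be taken strongly convex with Lipschitz gradient in both cases.*

By part (a), the number $\rho$ in theorem 3.1 cannot be decreased for any $s$ and $\lambda$.

*Proof.* Let $\beta=r^s$, and fix $G_0$ in the nonempty interval $[2/(1+\beta),\,1/\beta)$. Put $P_0=1$, and $P_j=\beta^{|j|-1}/G_0$ for integers $j\ne0$. For complex $\zeta$ with $|\zeta|=1$,
$$\sum_{j\in\mathbb Z}P_j\zeta^j=1+\frac2{G_0}\operatorname{Re}\frac\zeta{1-\beta\zeta}\ge1-\frac2{G_0(1+\beta)}\ge0.\tag{4.7}$$
Here we used that $\zeta/(1-\beta\zeta)$ runs over the circle with diameter $[-1/(1+\beta),\,1/(1-\beta)]$.

For a large integer $m$ let $K_j=\sum_{l\in\mathbb Z}P_{j+lm}$. The matrix $(K_{i-j})_{0\le i,j<m}$ is symmetric and circulant. Its eigenvalues are the values of (4.7) at the $m$-th roots of unity, so it is positive semidefinite. Hence there are unit vectors $\xi_0,\dots,\xi_{m-1}\in\mathbb R^m$ with $(\xi_i,\xi_j)=K_{i-j}/K_0$. Extend them periodically, and put $G=K_0G_0$. For all $j\ge1$,
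$$GC_j=G_0K_j>G_0P_j=\beta^{j-1},$$
so (4.6) holds.

As $m\to\infty$ we have $K_j\to P_j$ for each $j$. Thus $G\to G_0$, and $G\le1/\beta$ for large $m$. Moreover
$$A^2=\frac{r^2}{1-r^2}\Big(1+2\sum_{j\ge1}r^jC_j\Big),$$
and dominated convergence gives
$$A^2\Lambda_s(r)^2\ \longrightarrow\ \frac{1-r\beta+2r/G_0}{1+r\beta}.\tag{4.8}$$

The right side of (4.8) tends to $1$ as $G_0\uparrow1/\beta$. So $A$ can be made arbitrarily close to $1/\Lambda_s(r)$, while $G^t\le1/r$. If $\lambda<\Lambda_s(r)$, we can arrange that $\lambda A<1$, and lemma 4.2 with $a'=a/r$ proves (a). If $\lambda<r\Lambda_s(r)$, we can arrange that $\lambda AG^t<1$ and take $a'=a$. This proves (b) for the first entry of $\kappa$.

If $1/\beta\le s+2$, the second entry is smaller than the first. Otherwise take $G_0=s+2$. The right side of (4.8) is then at most $(s+4)/(s+2)$, and $G^t\to(s+2)^{1/s}$. Lemma 4.2 now proves (b) for the second entry.

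Finally, if $\lambda<(1-r)/r$, the one-dimensional model with a suitable constant smaller than $a$ has $d_k=r^k$. Writing $r=e^{-2\tau}$, we have
$$\Big(\frac{(1-r)/r}{\Lambda_s(r)}\Big)^2=\frac{\tanh\tau}{\tanh((s+1)\tau)}\ge\max\Big\{\frac{1-r}{1+r},\ \frac1{1+s}\Big\},$$
because $\tanh$ is concave and less than $1$ on $[0,\infty)$. This covers the last two entries. QED

For $st=1$, let $R(s,\lambda)$ be the supremum of $\limsup d_k^{1/k}$ over all runs for which (H1) and (H2) hold with constants satisfying (1.1). Programs of every dimension are allowed.

**Theorem 4.4.** *The number $R=R(s,\lambda)$ satisfies*
$$\kappa(s,R)\,\Lambda_s(R)\le\lambda\le\Lambda_s(R).\tag{4.9}$$
*The ratio $\Lambda_s(R)/\lambda$ is less than $2$, and it tends to $1$ as $\lambda$ or $s$ tends to $0$ or $\infty$. For fixed $s$,*
$$\lim_{\lambda\to0}\frac{1-R(s,\lambda)}\lambda=\frac1{\sqrt{1+s}}.$$
*For fixed $\lambda$,*
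$$\lim_{s\to\infty}R(s,\lambda)=\frac1{\sqrt{1+\lambda^2}},\qquad\lim_{s\to0}R(s,\lambda)=\frac1{1+\lambda}.$$

*Proof.* The one-dimensional model and theorem 3.1 give
$$(1+\lambda)^{-1}\le R\le\rho<(1+\lambda^2)^{-1/2}.\tag{4.10}$$
In particular $\lambda=\Lambda_s(\rho)\le\Lambda_s(R)$. If the first inequality in (4.9) failed, it would by continuity also fail with some $r>R$ in place of $R$. Theorem 4.3(b) would then contradict the definition of $R$.

By (4.10), $R\to1$ as $\lambda\to0$, and $R\to0$ as $\lambda\to\infty$. The assertions on the ratio now follow from the properties of $\kappa$.

The first limit follows from $\Lambda_s(r)\sim\sqrt{1+s}\,(1-r)$ as $r\to1$. For the other two, note that $\Lambda_s(r)$ tends to $\sqrt{1-r^2}/r$ as $s\to\infty$, and to $(1-r)/r$ as $s\to0$, uniformly on compact subsets of $(0,1)$. QED

Thus Luque's factor is not the worst root factor for any exponent, but it is the best bound that does not involve the exponent.

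For the quadratic penalty, theorem 3.1 gives $\rho=\exp(-(1+o(1))\lambda/\sqrt2)$ as $\lambda\to0$. Two constraints already come close to this.

**Theorem 4.5.** *Let $s=t=b=1$, and let $\lambda=c/a$ be sufficiently small. There is a program (Q) with $m=2$, whose objective is strongly convex with Lipschitz gradient, that satisfies (H1) and has a run with*
$$d_k=\exp(-k\lambda/1.4).$$

*Proof.* Put $\omega=\sqrt{0.97}$, $\Delta=\lambda/1.4$, $r=e^{-\Delta}$ and $G=1/r$, and let $\xi_k=(\cos k\omega\Delta,\ \sin k\omega\Delta)$. In the notation of lemma 4.2,
$$\frac1{AG}=|1-e^{(-1+i\omega)\Delta}|\sim\sqrt{1.97}\,\Delta\qquad(\lambda\to0).$$
Since $\sqrt{1.97}>1.4$, we have $\lambda AG<1$ for small $\lambda$. It remains to verify (4.6).

The sum in (4.6) equals $r^{-1}\sum_{j=1}^lJ(j\Delta)$, where $J(w)=e^{-w}(\cos\omega w-e^{-w})$. The factor in parentheses is concave on $[0,1]$, vanishes at $0$, and is positive at $1$. So $J>0$ on $(0,1]$, which settles the case $l\Delta\le1$.

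For larger $l$, put $E(w)=e^{-w}(\cos\omega w-\omega\sin\omega w)$. Then $E'(w)=-1.97\,e^{-w}\cos\omega w$, and
$$1.97\int_0^wJ=0.015+0.985\,e^{-2w}-E(w).$$
We have $E(1)<0$ and $E(w)\to0$ as $w\to\infty$. The local maxima of $E$ on $(0,\infty)$ lie at $\omega w=3\pi/2+2\pi j$ with $j\ge0$, and there $E=\omega e^{-w}<e^{-3\pi/2}<0.01$. Hence $\int_0^wJ>0.002$ for all $w\ge1$. Finally,
$$\Big|\Delta\sum_{j=1}^lJ(j\Delta)-\int_0^{l\Delta}J\Big|\le\Delta\int_0^\infty|J'|$$
for every $l$. This proves (4.6) for small $\Delta$. QED

So the factor $a/(a+c)$ of the twice differentiable theory fails for objectives that are only strongly convex with Lipschitz gradient. It fails even with independent linear constraints and strict complementarity.

We now show that the constant in theorem 3.2 is best possible.

**Theorem 4.6.** *Let $st<1$ and $a,b,c,\varepsilon>0$. For some $m$ there is a program (Q) that satisfies (H1) and has a run with*
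$$\lim_{k\to\infty}k\,d_k^{1/\alpha}>\frac\alpha\lambda\big(\sqrt{1+1/t}-\varepsilon\big).$$

*Proof.* We construct a spiral and inscribe the iterates in it.

For $T>0$, let $K$ be the $T$-periodic function given on $[0,T]$ by
$$K(w)=\frac{e^{-qw}+e^{-q(T-w)}}{1+e^{-qT}}.$$
It has a positive minimum, and $K(w)>e^{-qw}$ for all $w>0$. It is a multiple of the periodization of $e^{-q|w|}$, whose Fourier transform is positive. Hence
$$K(w)=\sum_{j\ge0}p_j\cos(2\pi jw/T),\qquad p_j>0,\quad\sum_jp_j=1.$$
Replace the cosines with $j>N$ by $1$, and call the result $C(w)$. Then $C\ge K$, and therefore
$$\inf_{w\ge w_0}\big(C(w)-e^{-qw}\big)>0\quad\text{for every }w_0>0.\tag{4.11}$$

There is a curve $\xi(\tau)$ of unit vectors in $\mathbb R^{2N+1}$ with $(\xi(\tau),\xi(\tau+w))=C(w)$. To obtain it, take one constant coordinate and the $N$ pairs $\sqrt{p_j}\,(\cos(2\pi j\tau/T),\sin(2\pi j\tau/T))$, $1\le j\le N$. Let $L$ be a Lipschitz constant of $\xi$, and put
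$$A=\Big|\int_0^\infty e^{-w}\xi(w)\,dw\Big|,\qquad z(\tau)=A^{-1}\int_\tau^\infty e^{-w}\xi(w)\,dw.$$
Then $A^2=\int_0^\infty e^{-w}C(w)\,dw>0$ and $|z(\tau)|=e^{-\tau}$. Choosing $T$ large and then $N$ large makes $A^2$ arbitrarily close to $1/(1+q)$. Fix them so that $1/A>\sqrt{1+q}-\varepsilon$.

We have $|z(\tau)-z(\tau+\Delta)|=e^{-\tau}\chi(\Delta)$, where $\chi$ is continuous and $\chi(\Delta)\sim\Delta/A$ as $\Delta\to0$. Start from a large $\tau_0$. Let $\Delta_k$ be the least positive root of
$$\chi(\Delta)=\lambda e^{-\tau_{k-1}/\alpha},$$
and put $\tau_k=\tau_{k-1}+\Delta_k$ and $z_k=z(\tau_k)$. The numbers $\Delta_k$ decrease, and $\Delta_1\to0$ as $\tau_0\to\infty$. Also $\tau_k\to\infty$, since otherwise the $\Delta_k$ would be bounded away from zero. Thus $\Delta_k\sim A\lambda e^{-\tau_{k-1}/\alpha}$, and
$$e^{\tau_k/\alpha}-e^{\tau_{k-1}/\alpha}\to A\lambda/\alpha.$$
It follows that $k|z_k|^{1/\alpha}\to\alpha/(A\lambda)$.

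It remains to apply lemma 4.1 with $M=a^{-q}$. The curve $z$ has finite length on $[0,\infty)$, so $\sum\delta_k<\infty$. By construction $\delta_k=\lambda|z_{k-1}|^{q/s}$, which gives $\gamma_k=|z_{k-1}|^q$. Every term of the sum in (4.3) is therefore nonnegative provided that
$$(\xi_k,\xi_j)\ge e^{-qw}\quad\text{for }j>k,\qquad\text{where }w=\tau_{j-1}-\tau_{k-1}.\tag{4.12}$$

The chord direction $\xi_k$ is a normalized weighted mean of $\xi$ over $[\tau_{k-1},\tau_k]$. Hence $|\xi_k-\xi(\tau_{k-1})|\le2L\Delta_k$. Since $\Delta_j\le\Delta_k\le w$, we get $|\xi_k-\xi_j|\le5Lw$, and so
$$(\xi_k,\xi_j)\ge1-\tfrac{25}2L^2w^2.$$
This proves (4.12) for $w\le w_0$, where $w_0>0$ depends only on $L$ and $q$. For $w\ge w_0$ we use instead
$$(\xi_k,\xi_j)\ge C(w)-4L\Delta_1.$$
By (4.11), this proves (4.12) once $\tau_0$ is large enough. QED

Some growth of the dimension in these examples is unavoidable. Daniilidis et al. (2015) proved that a bounded sequence in $\mathbb R^m$ satisfying $|y^i-y^l|\ge|y^j-y^l|$ for all $i\le j\le l$ has length at most $N_m$ times its diameter, where $N_m$ depends only on $m$. Runs have this property, since $(v^k,y^l-y^k)\le h_l-h_k\le0$ for $l\ge k$. In the same way the distance to each point of $\bar Y$ is nonincreasing, so the tail of a run starting at $y^k$ has diameter at most $2d_k$.

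Under the hypotheses of theorem 3.1, the length $\ell_k$ of that tail therefore satisfies $d_k\le\ell_k\le2N_md_k$. By (2.4), $\ell_{k-1}\ge(1+\lambda/(2N_m))\ell_k$ for large $k$. So for fixed $m$ the slowdown is at most $2N_m$, whatever $s$ may be, and approaching $\sqrt{1+s}$ for large $s$ requires many constraints.
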